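# The Approximation Ratio for the Risk of Multi-Step Bayesian Active Learning: A Phase Transition at the Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mussmann (2026) showed that myopic Bayesian active learning for linear regression has a worst-case risk ratio linear in the maximum initial leverage score $h$. We determine how far planning can improve this. Suppose labels are chosen in jointly optimal batches of size $b$ in dimension $d$. We find the worst-case ratio up to an absolute constant factor for all $h$, $b$, and $d$. It is bounded independently of $h$ if and only if $b\ge d$. When $d\to\infty$ and $b/d\to\beta$, we find it up to an additive $0.582$: it is given by the positive solution of $\psi=1+(1-\beta)h+\beta h/\psi$. The ratio is thus linear in $h$ for $\beta<1$, about $\sqrt h$ for $\beta=1$, and bounded for $\beta>1$. Finally, we show that replanning after every label can restore the linear ratio, for any planning horizon, already in dimension four.

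## 1 Introduction

An active learner with a budget of $k$ labels must decide how many of them to plan at once. Planning all $k$ is optimal but expensive, and planning one at a time gives the greedy, or myopic, algorithm. For Bayesian linear regression, Mussmann (2026) proved that greedy's risk is at most $h+1.582$ times the optimum, where $h$ bounds the *maximum initial leverage score* (MILS). For $h\ge4$, that work also constructs problems with ratio at least $(1+h)/5$.

The MILS is the largest prior signal-to-noise ratio of a single label. It is large when the prior is diffuse or the noise is small, and the one-step guarantee is then weak. The natural remedy is to optimize $b$ labels jointly. An optimal batch is at least as good as $b$ greedy steps, so the same analysis still gives $h+1.582$. To our knowledge, it was not known how large $b$ must be to do substantially better.

We show that the answer is governed by the dimension. Our contributions are as follows:

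- **A guarantee for every batch size.** We bound the ratio by $\Psi+0.582$ for an explicit function $\Psi(h,b,d)$. At $b=1$ this is Mussmann's bound.
- **Matching hard instances.** The worst-case ratio is at least $\Psi/13$ for all parameters, and at least $\Psi-o(1)$ when $b$ and $d$ grow proportionally. For $b<d$ it is at least $1+h\frac{d-b}{d-1}$, and this coefficient of $h$ is exact.
- **A separation between committing and replanning.** Consider a learner that plans $b$ labels, takes the one with the best immediate gain, and plans again. Its worst-case ratio in dimension four is at least $(1+h)/2$, however large $b$ is.

Section 2 defines the problem and Section 3 reviews related work. Sections 4 and 5 give the upper and lower bounds, and Section 6 evaluates them numerically.

## 2 Problem Statement

We use the formulation of Mussmann (2026).

**Problem Statement 1.** The input is a list of vectors $v_1,\dots,v_n\in\mathbb R^d$, a positive definite matrix $\Lambda$, and a budget $k\le n$. The goal is to minimize

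$$f(S)=\operatorname{tr}\Big(\Lambda+\sum_{i\in S}v_iv_i^\top\Big)^{-1}$$

over sets $S\subseteq[n]$ of size $k$.

We write $S^\star$ for a minimizer and $h_{\max}=\max_i v_i^\top\Lambda^{-1}v_i$ for the MILS. Throughout, $d\ge2$, $h>0$, and $x_+=\max(x,0)$.

### 2.1 Batch Greedy Algorithm

Let $b$ divide $k$.

**Algorithm 1 (Batch greedy).**

1. Set $S=\emptyset$.
2. Repeat $k/b$ times: among sets $T\subseteq[n]\setminus S$ of size $b$, find one minimizing $f(S\cup T)$, and add it to $S$.
3. Return $S_{\rm batch}=S$.

This is the greedy algorithm when $b=1$ and exhaustive search when $b=k$. We study

$$\rho(h,b,d)=\sup\frac{f(S_{\rm batch})}{f(S^\star)},$$

where the supremum is over $d$-dimensional problems with $h_{\max}\le h$, budgets divisible by $b$, and choices of tie-breaking. Our lower bounds on $\rho$ hold under every tie-breaking rule.

### 2.2 The Ratio Function

Set $\beta=(b-1)/(d-1)$, and let $\psi(h,\beta)$ be the positive solution of

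$$\psi=1+h-\beta h\,(1-1/\psi). \tag{1}$$

Explicitly,

$$\psi(h,\beta)=\frac{1+(1-\beta)h+\sqrt{(1+(1-\beta)h)^2+4\beta h}}{2}.$$

By (1), $\psi$ lies in $(1,1+h]$ and decreases in $\beta$. For fixed $\beta$ and $h\to\infty$,

$$\psi(h,\beta)=\begin{cases}(1-\beta)h+O(1)&\beta<1,\\ \sqrt h+O(1)&\beta=1,\\ \beta/(\beta-1)+o(1)&\beta>1.\end{cases}$$

Finally, define

$$\Psi(h,b,d)=\begin{cases}\psi(h,\beta)&b<d,\\ \min\big\{\psi(h,\beta),\ \frac{b}{b-d+1}\big\}&b\ge d.\end{cases}$$

## 3 Background and Related Work

### 3.1 Bayesian Linear Regression and Greedy Design

With a Gaussian prior and Gaussian noise, the posterior covariance does not depend on the observed labels. After a change of coordinates, both estimation risk (A-optimality) and prediction risk (V-optimality) take the form $f$. An optimal adaptive plan for the next $b$ labels is therefore an optimal set of $b$ points.

Bian et al. (2017) and Chamon and Ribeiro (2017) bound greedy's reduction in risk. Mussmann (2026) bounds the risk itself by applying the approximate submodularity framework of Das and Kempe (2018) to $1/f$. We take two ideas from Mussmann's paper: tracking $1/f$, and using weak vectors to lure the algorithm away from a jointly better set.

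Our hard instances also use points that become useful only when their irrelevant components cancel. This effect is known from suppressor variables in regression (Das and Kempe, 2008). Ye et al. (2018) give bad examples for one-step greedy in Kalman filter sensor selection.

### 3.2 Batch Selection

Nemhauser et al. (1978) and Liu et al. (2016) analyze Algorithm 1 for submodular objectives, where a single step already gives a constant ratio. Jagalur-Mohan and Marzouk (2021) treat non-submodular design objectives, but form batches from individual marginal gains. Our results concern the benefit of optimizing a batch jointly.

### 3.3 Volume Sampling

Avron and Boutsidis (2013) use volume sampling to select $b\ge d$ out of $k$ vectors while increasing the unregularized risk by a factor of at most $(k-d+1)/(b-d+1)$. The factor $b/(b-d+1)$ also appears in the rounding algorithm of Nikolov et al. (2022).

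Dereziński and Warmuth (2018) and Dereziński et al. (2020) give regularized versions. Their bounds under a hard size constraint require $b$ to exceed an effective dimension, and they lose a factor on the whole risk. We need a bound that holds for every $b$ and leaves the current precision matrix intact, so that it can be iterated over batches.

We start from a known identity. Let $e_t$ be the elementary symmetric polynomial of degree $t$. Let $I_T$ consist of the columns of the identity matrix indexed by $T$, and let $\lambda_{-j}$ be the vector $\lambda$ without its $j$th entry.

**Fact 1** (Rodomanov and Kropotov, 2020, Lemmas 3.2 and 3.3). *Let $K=Q\operatorname{diag}(\lambda)Q^\top$ be positive definite, with $Q$ orthogonal. Draw a set $T$ of size $b$ with probability proportional to $\det K_{T,T}$. Then*

$$\mathbb E\big[I_TK_{T,T}^{-1}I_T^\top\big]=Q\operatorname{diag}\Big(\frac{e_{b-1}(\lambda_{-j})}{e_b(\lambda)}\Big)Q^\top .$$

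Rhee (2026) uses the same sampling law to calibrate subsampled ridge estimators. Our upper bound comes from bounding the right-hand side under a constraint on leverage scores.

## 4 Upper Bound

The main lemma says that $b$ well-chosen vectors out of $k$ are worth a $b/(k\Psi)$ fraction of all $k$.

**Lemma 1.** *Let $A\succ0$, and let $w_1,\dots,w_k\in\mathbb R^d$ satisfy $w_i^\top A^{-1}w_i\le h$. Let $1\le b<k$ and $p=b/(k\Psi(h,b,d))$. There is a distribution over sets $T\subset[k]$ of size $b$ such that*

$$\mathbb E\Big(A+\sum_{i\in T}w_iw_i^\top\Big)^{-1}\preceq\Big(A+p\sum_{i=1}^kw_iw_i^\top\Big)^{-1}.$$

Write $F=1/f$. The lemma implies that each batch closes a fraction $p$ of the gap in $F$.

**Corollary 1.** *Suppose $h_{\max}\le h$ and $b<k$. For every $S$ with $|S|\le k-b$, some set $T\subseteq[n]\setminus S$ of size $b$ satisfies*

$$F(S\cup T)\ge(1-p)F(S)+pF(S^\star).$$

*Proof.* Let $A=\Lambda+\sum_{i\in S}v_iv_i^\top$ and $B=\sum_{i\in S^\star\setminus S}v_iv_i^\top$. Since $A\succeq\Lambda$, Lemma 1 applies to the vectors of $S^\star\setminus S$, padded with zero vectors to a list of length $k$. Taking traces gives a set $T\subseteq S^\star\setminus S$ of size at most $b$ with $f(S\cup T)\le\operatorname{tr}(A+pB)^{-1}$. Enlarging $T$ to size $b$ cannot increase $f$.

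By Cauchy–Schwarz, $1/\operatorname{tr}X^{-1}=\min_{\operatorname{tr}Y=1}\operatorname{tr}(Y^\top XY)$ for $X\succ0$. This is a minimum of linear functions of $X$, so it is concave. Hence $F(S\cup T)\ge(1-p)F(S)+pF(S\cup S^\star)$, and $F(S\cup S^\star)\ge F(S^\star)$. ∎

**Theorem 1.** *For all $h$, $b$, and $d$, with $\Psi=\Psi(h,b,d)$,*

$$\rho(h,b,d)\le\frac1{1-e^{-1/\Psi}}\le\Psi+\frac1{e-1}\le\Psi+0.582 .$$

*Proof.* The algorithm is optimal if $k=b$. Otherwise, $k/b$ applications of Corollary 1 give

$$F(S^\star)-F(S_{\rm batch})\le(1-p)^{k/b}F(S^\star)\le e^{-1/\Psi}F(S^\star).$$

This is the first inequality. The second is Proposition 1 of Mussmann (2026), which states that $(1-e^{-1/x})^{-1}\le x+1/(e-1)$ for $x\ge1$. ∎

For example, batches of size $2d$ give a ratio below $2.582$ for every prior and every noise level.

### 4.1 Proof of Lemma 1

We need one inequality for symmetric polynomials. Its proof is in Appendix A.

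**Proposition 1.** *Let $1\le b<k$. Suppose $y\in[1,\infty)^{k-1}$ has at most $d-1$ entries above $1$, and $\sum_i(y_i-1)\le kh$. Then*

$$1+\frac{e_b(y)}{e_{b-1}(y)}\le\frac kb\,\Psi(h,b,d).$$

*Proof of Lemma 1.* Replacing $w_i$ by $A^{-1/2}w_i$, we may assume $A=I$. Let $W\in\mathbb R^{k\times d}$ have rows $w_i^\top$, and set $K=I+WW^\top$. Let $\lambda_j$ and $q_j$ be the eigenvalues and orthonormal eigenvectors of $K$. Draw $T$ as in Fact 1. The Woodbury identity gives

$$\Big(I+\sum_{i\in T}w_iw_i^\top\Big)^{-1}=I-W^\top I_TK_{T,T}^{-1}I_T^\top W .$$

Put $x_j=e_b(\lambda_{-j})/e_{b-1}(\lambda_{-j})$. Since $e_b(\lambda)=e_b(\lambda_{-j})+\lambda_je_{b-1}(\lambda_{-j})$, Fact 1 yields

$$\mathbb E\Big(I+\sum_{i\in T}w_iw_i^\top\Big)^{-1}=I-\sum_{j=1}^k\frac{W^\top q_jq_j^\top W}{\lambda_j+x_j}. \tag{2}$$

If $\lambda_j=1$, then $W^\top q_j=0$ and the $j$th term vanishes.

If $\lambda_j>1$, then $\lambda_{-j}$ has at most $d-1$ entries above $1$, because $W$ has rank at most $d$. Their total excess over $1$ is at most $\operatorname{tr}WW^\top\le kh$. Proposition 1 therefore gives $1+x_j\le1/p$.

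It follows that (2) is at most

$$I-W^\top(WW^\top+p^{-1}I)^{-1}W=(I+pW^\top W)^{-1}$$

in the semidefinite order. ∎

## 5 Lower Bound

Two explicit constructions show that Theorem 1 has the right order for all parameters.

**Theorem 2.** *For all $h>0$, $b\ge1$, and $d\ge2$, the following hold.*

*(a) If $b<d$, then $\rho(h,b,d)\ge1+h\,\dfrac{d-b}{d-1}$.*

*(b) For every $\nu\in(0,1]$,*

$$\rho(h,b,d)\ge\frac1{(1+\nu)^2}\Big(\frac{(b-d+1)_+}{b}+\frac2{\nu\sqrt h}\Big)^{-1}.$$

*(c) Consequently, $\rho(h,b,d)\ge\Psi(h,b,d)/13$.*

For $b<d$, equation (1) shows that $\Psi$ exceeds the bound in (a) by $\beta h/\psi\le(b-1)/(d-b)$. So the coefficient of $h$ in (a) is exact. For $b\ge d$, taking $\nu=h^{-1/4}$ in (b) and letting $h\to\infty$ gives, with Theorem 1,

$$\frac b{b-d+1}\le\sup_{h>0}\rho(h,b,d)\le\frac b{b-d+1}+0.582 .$$

Thus a guarantee independent of the MILS exists exactly when $b\ge d$.

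A random construction removes the constant factor in high dimensions. It shows that the function $\psi$ describes the entire transition.

**Theorem 3.** *Fix $h>0$ and $\beta_0\in[0,\infty)$. If $d\to\infty$ and $b/d\to\beta_0$, then*

$$\psi(h,\beta_0)\le\liminf\rho(h,b,d)\le\limsup\rho(h,b,d)\le\psi(h,\beta_0)+0.582 .$$

The proofs are in Appendix B. Each construction splits the coordinates into *targets*, which carry almost all of the risk, and *nuisances*, which contaminate the labels. Good points are informative about the targets only once enough of them are combined to cancel the nuisances. *Decoys* measure the targets directly but weakly, and they are tuned to be just better over $b$ steps.

For a concrete case, take $d=3$ and $b=2$. Let $a^2+g=h$, and set

$$\Lambda=\operatorname{diag}(1,\tau^{-1},\tau^{-1}),\qquad v_j=\Big(a,\ \sqrt{g/\tau}\cos\tfrac{2\pi j}3,\ \sqrt{g/\tau}\sin\tfrac{2\pi j}3\Big),\qquad u=(\delta,0,0).$$

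The pool contains many copies of $v_1,v_2,v_3$, and $u$. Equal numbers of $v_1,v_2,v_3$ add $a^2$ per label to the precision of the first coordinate. One or two of them add at most $a^2/(1+g/2)$ per label. If $\delta^2$ is slightly larger than this and $\tau$ is small, the algorithm selects only copies of $u$. For large $k$ and $g$ close to $h$, the ratio approaches $1+h/2$.

A large number of batches is not needed for a linear ratio. Appendix B.2 also shows that for every $b$, a problem with $k=d=2b$ has ratio at least $h/5$. So even two optimally planned half-budgets can lose a factor of order $h$.

### 5.1 Replanning

Algorithm 1 labels its whole plan. A common alternative is receding-horizon lookahead, which labels one point and then plans again. Every point of an optimal plan is an optimal first move for that plan, so a rule is needed to choose among them. We consider the rule that prefers immediate progress.

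**Algorithm 2 (Replanning).** Start from $S=\emptyset$. While $|S|<k$:

1. Among sets $T\subseteq[n]\setminus S$ of size $\min(b,k-|S|)$, find one minimizing $f(S\cup T)$.
2. Add to $S$ a point $i\in T$ minimizing $f(S\cup\{i\})$.

**Theorem 4.** *For every $b\ge3$ and $h>0$, the worst-case ratio of Algorithm 2 over problems with $d=4$ and $h_{\max}\le h$ lies between $(1+h)/2$ and $h+1.582$.*

The proof is in Appendix B.6. On the same class of problems, Algorithm 1 has ratio at most $b/(b-3)+0.582$ for $b\ge4$. The hard instance exploits procrastination, a familiar failure of receding-horizon methods. A valuable group of $b-1$ points occupies every plan but is postponed until the end, and each step labels the decoy in the remaining slot.

## 6 Illustrative Numerical Example

The table evaluates the formulas in Theorem 3 at $h=100$, with lower bounds rounded down and upper bounds rounded up. The one-step analysis gives $101.59$ in every column.

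| Limit of $b/d$ | 0 | 0.5 | 0.9 | 1 | 1.1 | 2 |
|---|---|---|---|---|---|---|
| Lower bound | 101 | 51.96 | 16.46 | 10.51 | 6.91 | 1.98 |
| Upper bound | 101.59 | 52.55 | 17.05 | 11.10 | 7.50 | 2.57 |

Planning $o(d)$ labels at a time improves the limiting worst-case ratio by at most $0.582$. Planning $2d$ labels at a time improves it by a factor of about forty or more.

## 7 Discussion

The linear dependence on the MILS found by Mussmann (2026) persists for every batch size below the dimension, and it disappears once the batch size reaches the dimension. Obtaining this benefit also depends on how plans are carried out, since replanning can lose it at any horizon.

These results measure the loss caused by a limited horizon. They do not address the cost of finding an optimal batch, which takes up to $\binom nb$ evaluations by enumeration. Our hard instances have ill-conditioned $\Lambda$. Equivalently, they have an isotropic prior and test points close to a subspace. Better ratios may hold for well-conditioned $\Lambda$. We also leave open the remaining additive gap of $0.582$, and whether replanning with a different first move, such as a random point of the plan, can match Algorithm 1.

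## Appendix A: Upper Bound Details

### A.1 Proof of Proposition 1

**Reduction to two values.** Marcus and Lopes (1957) proved that $e_b/e_{b-1}$ is superadditive on the positive orthant. Since it is also positive, continuous, and homogeneous of degree one, it is concave and nondecreasing in each coordinate.

Let $r=\min(d,k)-1\ge1$ and $M=kh/r$. Choose $r$ coordinates that include all entries of $y$ above $1$. By symmetry and concavity, averaging these coordinates cannot decrease the ratio. Raising them to $1+M$ cannot decrease it either. We may thus assume that $r$ entries equal $1+M$ and the rest equal $1$.

**A recurrence.** Write $e_t=e_t(y)$, with $e_{-1}=0$. The generating polynomial

$$P(x)=\sum_te_tx^t=(1+x)^{k-1-r}(1+(1+M)x)^r$$

satisfies

$$(1+x)(1+(1+M)x)P'(x)=\big[k-1+kh+(k-1)(1+M)x\big]P(x).$$

Comparing coefficients of $x^{b-1}$ gives

$$be_b=\big[k-b+kh-(1+M)(b-1)\big]e_{b-1}+(1+M)(k-b+1)e_{b-2}. \tag{3}$$

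Let $\phi=\frac bk(1+e_b/e_{b-1})$. We must show $\phi\le\Psi$. If $b=1$, then (3) gives $\phi=1+h=\Psi$, so assume $b\ge2$.

**The bound $\phi\le\psi$.** For $1\le t\le k-1$, define

$$R_t=\frac{e_t/\binom{k-1}{t}}{e_{t-1}/\binom{k-1}{t-1}}=\frac{t\,e_t}{(k-t)\,e_{t-1}}.$$

Newton's inequalities state that $R_t$ is nonincreasing in $t$. Also $R_t\ge1$, because $R_t$ is nondecreasing in $y$ and equals $1$ at the all-ones vector. Since $\phi=\frac bk+(1-\frac bk)R_b$, we have $1\le\phi\le R_b\le R_{b-1}$.

Dividing (3) by $ke_{b-1}$ and rearranging,

$$\phi=1+h-\frac{(1+M)(b-1)}k\Big(1-\frac1{R_{b-1}}\Big)\le1+h-\beta h\Big(1-\frac1\phi\Big).$$

The inequality uses $M(b-1)/k=h(b-1)/r\ge\beta h$. The right-hand side decreases in $\phi$, so comparison with (1) gives $\phi\le\psi(h,\beta)$.

**The second bound for $b\ge d$.** Here $k>d$ and $r=d-1$. Letting $M\to\infty$ and using monotonicity,

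$$\frac{e_b}{e_{b-1}}\le\binom{k-d}{b-d+1}\Big/\binom{k-d}{b-d}=\frac{k-b}{b-d+1}.$$

Therefore $\phi\le\frac bk\cdot\frac{k-d+1}{b-d+1}\le\frac b{b-d+1}$. ∎

## Appendix B: Lower Bound Details

### B.1 From Gadgets to Hard Instances

Split $d=s+r$ into $s$ target coordinates and $r$ nuisance coordinates. A *gadget* is a list of $k$ pairs $(a_i,z_i)\in\mathbb R^s\times\mathbb R^r$ with $\|a_i\|^2+\|z_i\|^2\le h$.

For $T\subseteq[k]$, let $X_T$ and $Z_T$ have rows $a_i^\top$ and $z_i^\top$ for $i\in T$. The information that $T$ gives about the targets is

$$J(T)=X_T^\top(I+Z_TZ_T^\top)^{-1}X_T .$$

When $s=1$, this is the optimal value of a ridge regression:

$$J(T)=\min_{y\in\mathbb R^r}\ \|y\|^2+\sum_{i\in T}(a_i+z_i^\top y)^2. \tag{4}$$

In particular, it is then nondecreasing in $T$.

**Lemma 2.** *Let $b$ divide $k$, let $s\le b$, and let $0<\alpha<h$ and $\omega>0$. Let $0\le t_0<k$ be an integer, with $t_0=0$ unless $s=1$. Suppose a gadget satisfies*

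1. *$\operatorname{tr}J(T)\le\alpha|T|$ whenever $t_0<|T|\le t_0+b$, and*
2. *$J([k])\succeq(\omega k/s)I$.*

*Then for every $\epsilon>0$ there is a $d$-dimensional problem with budget $k$ and $h_{\max}\le h$ on which every run of Algorithm 1 satisfies*

$$\frac{f(S_{\rm batch})}{f(S^\star)}\ge\frac{s+\omega k}{s+\alpha(k+2t_0)}-\epsilon .$$

*Proof.* Fix $\alpha'\in(\alpha,h)$. Since $s\le b$, there is an equal-norm tight frame $u_1,\dots,u_b\in\mathbb R^s$ with

$$\|u_j\|^2=\alpha',\qquad\sum_ju_ju_j^\top=(\alpha'b/s)I.$$

Indeed, the Schur–Horn theorem gives a rank-$s$ projection on $\mathbb R^b$ with constant diagonal, and we can factor and rescale it. The pool consists of the gadget and $k$ copies of each decoy $(u_j,0)$.

For $\tau>0$, set $\Lambda=\operatorname{diag}(I_s,\tau^{-1}I_r)$ and turn each pair $(a,z)$ into the vector $(a,\tau^{-1/2}z)$. Its initial leverage score is $\|a\|^2+\|z\|^2\le h$. If $S$ has gadget part $T$, a Schur complement gives

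$$f_0(S)\le f(S)\le f_0(S)+\tau r,\qquad f_0(S)=\operatorname{tr}\Big(I+J(T)+\sum_{\text{decoys }(u,0)\in S}uu^\top\Big)^{-1}. \tag{5}$$

Take $\tau r$ smaller than every positive difference between values of $f_0$. Then every batch that minimizes $f$ also minimizes $f_0$. Fewer than $k$ points are selected before any round, so a complete unused copy of the frame is always available.

*Case $t_0=0$.* Suppose inductively that only decoys have been selected and that the matrix inverted in (5) is $\lambda I$. The next batch adds a positive semidefinite matrix $E$ with $\operatorname{tr}E\le\alpha'b$. By condition 1, this inequality is strict if the batch contains a gadget point. Moreover,

$$\operatorname{tr}(\lambda I+E)^{-1}\ge\frac{s^2}{s\lambda+\operatorname{tr}E},$$

with equality only when $E$ is a multiple of $I$. An unused frame attains $s^2/(s\lambda+\alpha'b)$. So every optimal batch consists of decoys and adds $(\alpha'b/s)I$, which continues the induction. At the end, $f_0(S_{\rm batch})=s^2/(s+\alpha'k)$.

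*Case $s=1$ and $t_0\ge1$.* Here

$$1/f_0(S)=1+\alpha'|S|+D(T),\qquad D(T)=J(T)-\alpha'|T|.$$

A batch of decoys leaves $D$ unchanged, so $D$ never falls below its initial value $0$. By condition 1, $D(T)<0$ whenever $t_0<|T|\le t_0+b$. Since $|T|$ grows by at most $b$ per round, it never exceeds $t_0$.

Extending the final $T$ to size $t_0+1$ shows that $J(T)\le\alpha(t_0+1)\le2\alpha't_0$. Hence $1/f_0(S_{\rm batch})\le1+\alpha'(k+2t_0)$.

In both cases, selecting the whole gadget gives $f(S^\star)\le s^2/(s+\omega k)+\tau r$. Taking $\alpha'$ close to $\alpha$ and then $\tau$ small proves the lemma. ∎

### B.2 Proof of Theorem 2(a)

Take $s=1$, $0<g<h$, and $a=\sqrt{h-g}$. Let $z_1,\dots,z_d\in\mathbb R^{d-1}$ be the vertices of a centered regular simplex, so that

$$\|z_j\|^2=g,\qquad z_i^\top z_j=-\frac g{d-1}\quad(i\ne j).$$

For $k$ divisible by $b$ and $d$, the gadget has $k/d$ copies of each $(a,z_j)$. The $z_j$ sum to zero, so $y=0$ is optimal in (4) for $T=[k]$. Thus $J([k])=ka^2$.

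Suppose $1\le|T|\le b$ and $T$ uses $m$ distinct vertices, whose sum is $w$. Each of these vertices satisfies

$$z_j^\top w=\lambda:=g\,\frac{d-m}{d-1}\ge g(1-\beta),$$

and so $\|w\|^2=m\lambda$. Substituting $y=-aw/(1+\lambda)$ in (4),

$$J(T)\le\frac{a^2(m\lambda+|T|)}{(1+\lambda)^2}\le\frac{a^2|T|}{1+g(1-\beta)}.$$

Apply Lemma 2 with $t_0=0$, $\omega=a^2$, and $\alpha=a^2/(1+g(1-\beta))$. Letting $k\to\infty$ and then $g\to h$ gives $\rho\ge1+h(1-\beta)$, which is the claim. ∎

For the two-batch example in Section 5, take $k=d=2b$ and $g=h/2$. Then $1-\beta\ge1/2$ and $\alpha\le2$. The fraction in Lemma 2 is at least $(1+kh/2)/(1+2k)>h/5$.

### B.3 Proof of Theorem 2(b)

By continuity, we may assume $\nu\in(0,1)$ is rational. Take $s=1$ and $r=d-1$, and set

$$L=\frac r{\nu\sqrt h},\qquad c=\frac{(b-r)_+}b+\frac{2L}r .$$

Choose $a>0$ with $a^2\le(1-\nu^2)h$ and $ca^2<h$. The gadget has two kinds of points:

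- $k/(1+\nu)$ *signal* points $(a,\mathbf 1/L)$, where $\mathbf 1\in\mathbb R^r$ is the all-ones vector;
- for each $j\in[r]$, $\nu k/((1+\nu)r)$ *calibration* points $(0,\sqrt h\,\mathbf e_j)$, where $\mathbf e_j$ is the $j$th standard basis vector.

We take $k>L$ to be a multiple of $b$ for which these counts are integers. A signal point has squared norm $a^2+\nu^2h/r\le h$.

Suppose $T$ contains $x$ signal points and $n_j$ calibration points of type $j$. If $x=0$, then $J(T)=0$. Otherwise, minimizing (4) gives

$$J(T)=a^2\Big(\frac1x+\frac1{L^2}\sum_{j=1}^r\frac1{1+hn_j}\Big)^{-1}. \tag{6}$$

For the whole gadget, the expression in parentheses is at most $(1+\nu)/k+\nu(1+\nu)/k$. Hence $J([k])\ge ka^2/(1+\nu)^2$.

Now let $|T|=t$. At least $r-t+x$ of the $n_j$ are zero. We claim that

$$J(T)/a^2\le(t-r)_++L/2. \tag{7}$$

Put $u=x-(t-r)_+$. If $u\le0$, then $J(T)/a^2\le x\le(t-r)_+$. If $u>0$, then at least $u$ of the $n_j$ are zero and $x\ge u$, so (6) gives

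$$\frac{J(T)}{a^2}\le\frac x{1+ux/L^2}\le(t-r)_++\frac u{1+u^2/L^2}\le(t-r)_++\frac L2 .$$

This proves (7).

Set $t_0=\lfloor L\rfloor$ and suppose $t_0<t\le t_0+b$, so that $L<t\le b+L$. If $t<r/2$, then more than $r/2$ of the $n_j$ are zero, and (6) gives

$$\frac{J(T)}{a^2t}\le\frac{2L^2}{rt}\le\frac{2L}r\le c.$$

If $t\ge r/2$, then (7) gives

$$\frac{J(T)}{a^2t}\le\frac{(b+L-r)_+}{b+L}+\frac Lr\le c .$$

For the last step, the first fraction is zero unless $b+L>r$, and in that case it is at most $(b-r)_+/b+L/r$.

Apply Lemma 2 with $\alpha=ca^2$ and $\omega=a^2/(1+\nu)^2$. Letting $k\to\infty$ gives $\rho\ge1/(c(1+\nu)^2)$, as claimed. ∎

### B.4 Proof of Theorem 2(c)

For $\beta\le1$, the explicit formula for $\psi$ gives $\psi(h,\beta)\le1+(1-\beta)h+\sqrt h$.

If $b<d$, part (a) gives $\rho\ge1+(1-\beta)h$, and part (b) with $\nu=1$ gives $\rho\ge\sqrt h/8$. Hence $\Psi\le9\rho$.

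If $b\ge d$, let $m=\min\{b/(b-d+1),\sqrt h\}$. Part (b) with $\nu=1$ gives $\rho\ge m/12$. Since $\psi(h,\beta)\le\psi(h,1)\le1+\sqrt h$ and $\rho\ge1$, we get $\Psi\le1+m\le13\rho$. ∎

### B.5 Proof of Theorem 3

The upper bound follows from Theorem 1 and the continuity of $\psi$. For $\beta_0=0$, the lower bound follows from Theorem 2(a). Assume $\beta_0>0$. We use four standard results.

- **Gaussian concentration.** An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\ell^2)}$.
- **Weighted chi-square tails.** Let $\xi_1,\dots,\xi_N$ be independent standard Gaussians, let $c_i\in[0,1]$, and let $0<\epsilon\le1$. Then $\sum_ic_i(\xi_i^2-1)\ge\epsilon N$ with probability at most $e^{-\epsilon^2N/16}$. This follows from Lemma 1 of Laurent and Massart (2000).
- **Smallest singular value.** An $N\times s$ standard Gaussian matrix with $N\ge s$ has smallest singular value below $\sqrt N-\sqrt s-u$ with probability at most $e^{-u^2/2}$ (Davidson and Szarek, 2001).
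- **The Marchenko–Pastur law.** Let $G$ be a $b\times r$ standard Gaussian matrix with $b/r\to\beta_0$. For $x<0$, the quantity $\frac1b\mathbb E\operatorname{tr}(GG^\top/r-xI)^{-1}$ converges to the positive solution $m$ of $1/m=1-\beta_0-x-\beta_0xm$ (Marchenko and Pastur, 1967).

**The gadget.** Fix $g\in(0,h)$ and $\epsilon\in(0,1)$. Set

$$\eta=(h-g)/3,\qquad s=\lfloor\sqrt d\rfloor,\qquad r=d-s,\qquad k=bd.$$

Draw all $a_i\sim\mathcal N(0,\frac\eta sI_s)$ and $z_i\sim\mathcal N(0,\frac grI_r)$ independently. The choice $\log k\ll s\ll d$ allows a union bound over every possible batch while spending only $o(d)$ dimensions on targets.

We show that each of the following four steps succeeds with probability $1-o(1)$. Write $M_T=(I+Z_TZ_T^\top)^{-1}$.

**Step 1: Norms.** Since $\eta+g<h$, the chi-square bound shows that $\|a_i\|^2+\|z_i\|^2>h$ has probability $e^{-\Omega(s)}$. There are $k=O(d^2)$ points, so all of them satisfy the gadget constraint with probability $1-o(1)$.

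**Step 2: The trace of $M_T$ for all small sets.** Let $\mu_t=\frac1t\mathbb E\operatorname{tr}M_T$ for $|T|=t$. The diagonal entry of $M_T$ indexed by $i$ is

$$\Big(1+z_i^\top\Big(I+\sum_{j\in T\setminus\{i\}}z_jz_j^\top\Big)^{-1}z_i\Big)^{-1}.$$

This is nondecreasing in $T$. By exchangeability, $\mu_t\le\mu_b\le1$ for $t\le b$.

The gradient of $\operatorname{tr}M_T$ with respect to $Z_T$ is $-2M_T^2Z_T$. It has at most $t$ nonzero singular values, each of the form $2\sigma/(1+\sigma^2)^2\le1$. So $\operatorname{tr}M_T$ is a $\sqrt{tg/r}$-Lipschitz function of the underlying standard Gaussians. Therefore

$$\operatorname{tr}M_T\le(\mu_b+\epsilon)|T|\quad\text{for all }|T|\le b,$$

except with probability at most $\sum_{t\ge1}k^te^{-\epsilon^2tr/(2g)}=o(1)$.

**Step 3: The information in all small sets.** Condition on the $z_i$. For $|T|=t$,

$$\operatorname{tr}J(T)=\frac\eta s\sum_{j=1}^s\xi_j^\top M_T\xi_j,$$

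where the $\xi_j$ are independent standard Gaussian vectors in $\mathbb R^t$. The sum is a weighted chi-square variable with $st$ weights in $[0,1]$. Hence $\operatorname{tr}J(T)\le\eta(\operatorname{tr}M_T+\epsilon t)$ except with probability $e^{-\epsilon^2st/16}$.

The union bound $\sum_{t\ge1}k^te^{-\epsilon^2st/16}$ is $o(1)$. Together with Step 2, this gives

$$\operatorname{tr}J(T)\le\alpha|T|\quad\text{for all }|T|\le b,\qquad\text{where }\alpha=\eta(\mu_b+2\epsilon)<h .$$

**Step 4: The information in the whole gadget.** Let $P$ be the orthogonal projection onto $\ker Z_{[k]}^\top$, which almost surely has dimension $k-r$. Then $M_{[k]}\succeq P$, so $J([k])\succeq X_{[k]}^\top PX_{[k]}$.

Given the $z_i$, the last matrix is distributed as $\eta/s$ times the $s\times s$ Gram matrix of a $(k-r)\times s$ standard Gaussian matrix. Apply the singular value bound with $u=\sqrt d$. Since $d=o(k)$, with probability $1-o(1)$,

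$$J([k])\succeq(\omega k/s)I,\qquad\text{where }\omega=(1-\epsilon)\eta .$$

**Conclusion.** For large $d$, we have $s\le b$ and some gadget passes all four steps. Since $s/k\to0$, Lemma 2 with $t_0=0$ gives

$$\rho(h,b,d)\ge\frac{1-\epsilon}{\mu_b+2\epsilon}-o(1).$$

By the Marchenko–Pastur law at $x=-1/g$, $\mu_b$ converges to $\mu=m/g$, which satisfies

$$1/\mu=1+(1-\beta_0)g+\beta_0g\mu .$$

This is equation (1) for $1/\mu$, so $1/\mu=\psi(g,\beta_0)$. Letting $\epsilon\to0$ and $g\to h$ completes the proof. ∎

### B.6 Proof of Theorem 4

**Lower bound.** Use one target coordinate and three nuisance coordinates. Choose $g,a>0$ with $g+2a^2=h$, and choose $\delta$ with

$$\frac{2a^2}{1+g}<\delta^2<2a^2 .$$

For $k$ a multiple of $2b$, the pool contains:

- $b-1$ *bait* points $\big(\sqrt2a,\ \sqrt g\cos\frac{2\pi j}{b-1},\ \sqrt g\sin\frac{2\pi j}{b-1},\ 0\big)$, for $j\in[b-1]$;
- $k/2$ copies of each of the two *good* points $(a,0,0,\pm\sqrt g)$;
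- $k$ decoys $(\delta,0,0,0)$.

Rescale the nuisance coordinates as in Lemma 2, with $\tau$ small enough that all strict comparisons under $f_0$ persist under $f$. Then $h_{\max}\le h$.

The three types use disjoint nuisance coordinates, so their contributions to $1/f_0$ add. Each decoy contributes $\delta^2$. Equation (4) gives the other contributions:

- Any $j$ bait points contribute at most $2a^2j$, with equality for $j=b-1$. A single bait point contributes $2a^2/(1+g)$.
- Any $j$ good points contribute at most $a^2j$, with equality for $j=k$. A single good point contributes $a^2/(1+g)$.

Suppose only decoys have been labeled and at least $b$ labels remain. The plan consisting of all the bait and one decoy gains $2a^2(b-1)+\delta^2$. Replacing its decoy by a good point gains strictly less. A plan with at most $b-2$ bait points gains at most

$$2a^2(b-2)+2\max(a^2,\delta^2)<2a^2(b-1)+\delta^2 .$$

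So every optimal plan consists of all the bait and one decoy. Within this plan, the decoy has strictly the largest immediate gain, and Algorithm 2 labels it.

By induction, the first $k-b+1$ labels are decoys. The output therefore satisfies $1/f_0\le1+k\delta^2+2a^2b$, whereas the $k$ good points give $1/f_0=1+ka^2$. Taking $k$ large and then $\tau$ small gives ratios of at least $a^2/\delta^2-o(1)$. Letting $\delta^2\to2a^2/(1+g)$ and then $g\to h$ gives $(1+h)/2$.

**Upper bound.** If $k\le b$, the algorithm is optimal, so assume $k>b$. By Corollary 1 with batch size one, adding the best point to any set of size less than $k$ multiplies an upper bound on the gap $F(S^\star)-F$ by

$$\theta=1-\frac1{k(1+h)}.$$

Let $U_t$ be the union of the first $t$ labels and the plan computed after them. The set $U_0$ is at least as good as $b$ greedy steps, so its gap is at most $\theta^bF(S^\star)$.

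For $t<k-b$, the next plan may keep the unlabeled part of the current plan and add any other point. Thus $F(U_{t+1})\ge\max_{i\notin U_t}F(U_t\cup\{i\})$, and the gap of $U_{k-b}$ is at most $\theta^kF(S^\star)$.

For $t\ge k-b$, the next plan may keep the unlabeled part of the current plan, so $F(U_t)$ does not decrease. The output therefore has $F\ge(1-e^{-1/(1+h)})F(S^\star)$. As in Theorem 1, its ratio is at most $h+1.582$. ∎
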